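# Exercise Dates Can Replace Basis Functions in Policy Optimization for Optimal Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear stopping policy stops when a date-specific weighted sum of $K$ basis functions is positive. Existing near-optimality guarantees for such policies need a basis that approximates the optimal rule at each date. We show that this is unnecessary when exercise dates are frequent. For $d$-dimensional Brownian motion with $T$ dates and semiconvex rewards, the smallest worst-case loss attainable with $K$ basis functions is $(KT)^{-2/(d+2)}$ up to logarithms, for $K$ between $d+2$ and roughly $T^{d/2}$. The $d+2$ functions $1,x_1,\dots,x_d,|x|^2$ therefore make the loss vanish as $T$ grows. We then show how to learn such policies. Adding a small stopping fee to the backward optimization algorithm of Guan and Mišić makes its asymptotic loss at most the fee, with the same fixed basis, for a broad class of Markov processes. Without the fee the algorithm can remain suboptimal, and so can least squares Monte Carlo.

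## 1. Introduction

In an optimal stopping problem, a decision maker watches a random process and chooses when to collect a reward that depends on its state. The standard example is the exercise of an American option, which in computations is restricted to a grid of $T$ dates.

Simulation methods usually describe the policy through a few basis functions. Least squares Monte Carlo (LSM; Longstaff and Schwartz 2001) uses them to predict the value of continuing. Guan and Mišić (2022) instead optimize the reward directly over *linear policies*, which have a separate weight vector at each date. They prove that the deterministic and randomized versions of this problem have the same value, and they propose a backward optimization heuristic. Their statistical guarantees compare with the best policy for the chosen basis, and they leave open how much the choice of basis costs.

This leads to our question: *if the basis is fixed and the exercise dates become frequent, must linear policies lose anything?*

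At first sight they must. The functions $1,x_1,\dots,x_d,|x|^2$ describe only balls, complements of balls and half-spaces, whereas an optimal stopping region can have many components of any shape. However, a policy can stop on a different ball at each date. If it cycles through many balls before the process has moved far, it behaves as if it stopped on their union. Our contributions are as follows.

1. **Approximation guarantees.** In a Brownian model, we determine the minimax loss of linear policies up to logarithms. It depends on the basis size and the number of dates only through their product (Theorems 1 and 2).
2. **Algorithm.** We subtract a fee $\eta$ from the stopping reward in each single-date problem of the backward algorithm. With $d+2$ fixed basis functions and polynomially many trajectories, the loss against the *unrestricted* optimum is then at most $\eta+o(1)$ as $T\to\infty$. No assumption is made on the stopping region (Proposition 1 and Theorem 3). In the Brownian model we obtain a polynomial rate (Theorem 4).
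3. **Separation from existing methods.** The backward algorithm without a fee can lose a constant amount with this basis, even with infinite data and exact optimization. LSM can lose a constant amount with any fixed basis of polynomial growth (Theorem 5).

Section 2 reviews related work and Section 3 defines the problem. Sections 4 and 5 present the approximation results and the algorithm. Section 6 concludes. All proofs are in the electronic companion.

## 2. Literature Review

**Simulation-regression.** Convergence results for LSM and its variants reach the optimal value by enlarging the approximation space (Clément et al. 2002, Egloff 2005). Glasserman and Yu (2004) show that doing so can be very costly in trajectories. We keep the basis fixed.

**Direct policy optimization.** Optimizing parametric exercise rules goes back at least to Andersen (2000). It was analyzed by Belomestny (2011) and implemented with neural networks by Becker et al. (2019). Bayer et al. (2020) report that low-degree polynomial exercise rates perform well in experiments.

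The closest guarantee is due to Bayer et al. (2021), who study the same backward recursion as Guan and Mišić. Their Theorem 4.6 (arXiv version) bounds its loss by a sampling term plus the sum over dates of the error in approximating the optimal rule. That sum is controlled by enlarging the class of rules. Our bounds contain no such term, and Theorem 5 shows that removing it requires changing the algorithm.

**Chattering and boosting.** Imitating a richer control by rapid switching is the classical chattering principle (Gamkrelidze 1978). Backward policy search for general decision processes appears in Bagnell et al. (2003). Kakade and Langford (2002) and Brukhim et al. (2022) build strong policies by combining weak ones, whereas our output uses a single linear rule at each date. Our fee resembles the deliberation cost that Harb et al. (2018) use to discourage termination in hierarchical reinforcement learning. Our lower bound follows the counting method of nonlinear approximation (Maiorov and Ratsaby 1999). We know of no earlier result showing that a fixed finite basis is asymptotically optimal for general rewards.

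## 3. Problem Definition

### 3.1. Optimal stopping problem

Let $Z(s)$, $0\le s\le1$, be a time-homogeneous Markov process on an open set $\mathcal X\subseteq\mathbb R^d$, with transition operators $Q_v$ and any initial law. Let $G:[0,1]\times\mathcal X\to[0,1]$ be a Borel reward. For $T\ge2$ and $t=1,\dots,T$, put
$$X_t=Z(t/T),\qquad g_t=G(t/T,\cdot),\qquad P=Q_{1/T}.$$
We abbreviate $\mathbb E[f_t(X_t)]$ to $\mathbb E[f_t]$. The optimal value functions are $V_T=g_T$ and $V_t=\max\{g_t,PV_{t+1}\}$, and the optimal reward is $J^*=\mathbb E[V_1]$.

A policy $a$ specifies stopping probabilities $a_t:\mathcal X\to[0,1]$. Since rewards are nonnegative, we fix $a_T=1$. The policy's value $W_t$ and its *advantage of stopping* $h_t$ are given by $W_T=g_T$, $h_T=0$ and
$$h_t=g_t-PW_{t+1},\qquad W_t=PW_{t+1}+a_th_t. \tag{1}$$
Its reward is $J(a)=\mathbb E[W_1]$, and its *loss* is $J^*-J(a)$.

Our general convergence theorem uses two assumptions on the problem.

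**Assumption 1.** $Z$ has a transition density $p_v(x,y)$ that is positive and continuous on $(0,\infty)\times\mathcal X\times\mathcal X$.

**Assumption 2.** $\sup_{s\le1-v,\;x}|Q_vG(s+v,\cdot)(x)-G(s,x)|\to0$ as $v\downarrow0$.

Both hold for nondegenerate multi-asset geometric Brownian motion when the reward is bounded and uniformly continuous in time and log-prices. Examples include basket puts and capped max-calls.

### 3.2. Linear policies

Let $\Phi=(\phi_1,\dots,\phi_K)$ be Borel basis functions whose span contains the constants. For $t<T$, a deterministic linear policy has $a_t=\mathbb I\{b_t\bullet\Phi>0\}$, where $\bullet$ is the inner product. A randomized linear policy has $a_t=\sigma(b_t\bullet\Phi)$, where $\sigma(u)=e^u/(1+e^u)$. If $\xi$ is a standard logistic variable, then
$$\sigma(u)=\mathbb P(u-\xi>0),\qquad \mathbb I\{u>0\}=\lim_{n\to\infty}\sigma(n^2u-n). \tag{2}$$
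As in Guan and Mišić (2022), it follows that the two classes have the same supremum of $J$. We write $L_T(\Phi,G)$ for $J^*$ minus this supremum.

We call $\Phi^\circ(x)=(1,x_1,\dots,x_d,|x|^2)$ the *spherical basis*.

**Assumption 3.** The span of $\Phi$ contains the spherical basis.

Under this assumption, every open ball is the stopping region of a linear rule.

### 3.3. Brownian model

For rates and lower bounds we use the *Brownian model*, in which $Z$ is standard Brownian motion in $\mathbb R^d$ and $Z(0)\sim N(0,\theta I)$ with $\theta\ge0$. Let $\mathcal G$ be the class of rewards that are 1-Lipschitz in $s$ and for which $G(s,x)+|x|^2/2$ is convex in $x$. This class permits the convex kinks of option payoffs. In this model, $c$ and $C$ denote positive constants that depend only on $d$ and $\theta$.

## 4. Approximation properties

We first bound the loss of the best linear policy.

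**Theorem 1.** *In the Brownian model, for every $T\ge2$ and $m\ge1$ there is a basis $\Phi$ of $m(d+2)$ functions such that*
$$\sup_{G\in\mathcal G}L_T(\Phi,G)\le C\left(\frac{(\log T)^{d/2}}{mT}\right)^{2/(d+2)}+\frac CT.$$
*For $m=1$ one can take $\Phi=\Phi^\circ$ for every $T$.*

The proof (Section EC.1) covers the relevant states by about $\ell^{-d}$ balls of radius of order $\ell$ and visits $m$ of them per date. One cycle takes time $\ell^{-d}/(mT)$. We choose $\ell$ so that this equals $\ell^2$, the time the process needs to cross a ball. The loss is then of order $\ell^2$.

No basis does substantially better, even if it is designed for the given $T$.

**Theorem 2.** *In the Brownian model, every basis of $K\le cT^{d/2}/\log T$ functions satisfies*
$$\sup_{G\in\mathcal G}L_T(\Phi,G)\ge c\,(KT\log T)^{-2/(d+2)}.$$

The proof (Section EC.2) uses rewards with many small bumps of random sign, which are worth collecting only during a short time window.

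For $d+2\le K\le cT^{d/2}/\log T$, the two theorems give the minimax loss $(KT)^{-2/(d+2)}$ up to logarithms. In this sense, doubling the number of dates is as useful as doubling the number of basis functions.

## 5. Solution Methodology

The policy in Theorem 1 is built from the optimal value function. We now show that a good policy can be learned from trajectories alone.

### 5.1. Backward optimization with a stopping fee

**Algorithm 1.** The inputs are a fee $\eta\in[0,1]$, a tolerance $\zeta_0$ and independent trajectories $X(\omega)$, $\omega=1,\dots,\Omega$. Set $c_{T-1}(\omega)=g_T(X_T(\omega))$. For $t=T-1,\dots,1$:

1. Choose $b_t$ whose objective value is within $\zeta_0$ of
$$\sup_{b\in\mathbb R^K}\ \frac1\Omega\sum_{\omega=1}^\Omega\big[g_t(X_t(\omega))-\eta-c_t(\omega)\big]\,\sigma\big(b\bullet\Phi(X_t(\omega))\big).$$
2. With $a_t=\sigma(b_t\bullet\Phi)$, set
$$c_{t-1}(\omega)=c_t(\omega)+a_t(X_t(\omega))\,[g_t(X_t(\omega))-c_t(\omega)].$$

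For $\eta=0$ this is the algorithm of Guan and Mišić, with stopping forced at $T$. Their survival weights are the same on all trajectories, because the earlier weight vectors are still zero. The fee enters only step 1 and is never deducted from the continuation rewards.

One may replace $\sigma(u)$ by $\mathbb I\{u>0\}$ throughout. For fixed $K$, step 1 can then be solved exactly in polynomial time by enumerating sign patterns.

To analyze the algorithm, define
$$\Gamma_t(f)=\sup_b\mathbb E\big[f(X_t)\,\mathbb I\{b\bullet\Phi(X_t)>0\}\big]\ge0.$$
We call a policy *$(\eta,\zeta)$-greedy* if its own advantages satisfy
$$\mathbb E[a_t(h_t-\eta)]\ge\Gamma_t(h_t-\eta)-\zeta\qquad\text{for all }t<T. \tag{3}$$

**Proposition 1.** *With probability at least $1-p$, either version of Algorithm 1 returns an $(\eta,\zeta)$-greedy policy, where, for an absolute constant $C_0$,*
$$\zeta=\zeta_0+C_0\sqrt{\frac{KT\log(\Omega+1)+\log(1/p)}{\Omega}}.$$

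### 5.2. Convergence to the unrestricted optimum

**Theorem 3.** *Suppose Assumptions 1–3 hold, and fix $\eta\in(0,1]$. For each $T$, let $a^{(T)}$ be $(\eta,\zeta_T)$-greedy, where $T\zeta_T\to0$. Then*
$$\limsup_{T\to\infty}\big(J^*-J(a^{(T)})\big)\le\eta.$$

**Theorem 4.** *In the Brownian model, suppose Assumption 3 holds and $G\in\mathcal G$. Let $\eta=T^{-2/(3d+12)}$. Every $(\eta,\zeta)$-greedy policy with $T\zeta\le\eta^2$ has loss at most $CT^{-2/(3d+12)}$.*

For a fixed basis, take $\Omega=T^4$ and $\zeta_0\le T^{-3/2}$. By Proposition 1, both conditions on $\zeta$ then hold for large $T$ with probability at least $1-1/T$.

The proofs (Sections EC.4–EC.6) rest on two observations. First, apart from the effect of rarely visited states, the advantage never rises much above $\eta$. If it did, a profitable ball would exist at each of many later dates, and the algorithm would collect more profit than is available.

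Second, the fee forces the *average* advantage on each chosen region to be at least about $\eta$. The advantage is therefore close to $\eta$ on almost all of the region. Hence the policy rarely stops where continuing is better.

### 5.3. Comparison with the fee-free algorithm and least squares Monte Carlo

By LSM we mean its infinite-sample version. It stops when $g_t$ exceeds the least squares projection of $PW_{t+1}$ on the span of $\Phi$ under the law of $X_t$.

**Theorem 5.** *Consider the Brownian model.*

*(a) Let $d=1$, $\Phi=\Phi^\circ$ and $G(s,x)=(2-s/4-\cos x)/3\in\mathcal G$. Fix $\theta$ sufficiently large. For all large $T$, every $(0,0)$-greedy deterministic linear policy has loss at least $1/250$.*

*(b) Let $\theta>0$. For every fixed finite basis of polynomial growth, there is $G\in\mathcal G$ for which the loss of LSM has a positive lower limit as $T\to\infty$. For $\Phi^\circ$, this remains true if the payoff $g_t$ is added as a regressor.*

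In part (a), it pays to continue near every multiple of $2\pi$. Without a fee, the algorithm continues only near the origin. Continuing near a second multiple would mean continuing on an unfavorable stretch as well, and that is never profitable for a single date. The algorithm therefore never begins to cycle.

## 6. Conclusion

Date-specific weights let a linear policy trade exercise dates for basis functions, and a stopping fee lets backward optimization exploit this.

The results have limits. The exponent in Theorem 4 is smaller than the optimal one in Theorem 1, and we do not know whether Algorithm 1 attains the latter. The rates are slow in high dimension, which Theorem 2 shows is unavoidable in the worst case. Our guarantees also require nearly global solutions of the single-date problems, and they do not cover the discontinuous knock-out rewards in the experiments of Guan and Mišić.

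---

# Electronic companion: Proofs

We use three standard facts (Mohri et al. 2018, Chapter 3).

* **Sauer's lemma.** The rules $\mathbb I\{b\bullet\Phi>0\}$ produce at most $(N+1)^K$ patterns on $N$ points.
* **Massart's lemma.** For a finite set $A$ of vectors and independent uniform signs $\chi_i$, $\mathbb E\max_{w\in A}\sum_i\chi_iw_i\le\max_{w\in A}|w|\sqrt{2\log|A|}$.
* **Uniform deviations.** Suppose a class of functions bounded by 2 in absolute value has at most $\Pi$ restrictions to any $\Omega$ points. For an i.i.d. sample of size $\Omega$, with probability at least $1-p$, all sample means are within an absolute constant times $\sqrt{\log(2\Pi/p)/\Omega}$ of their expectations.

## EC.1. Proof of Theorem 1

Put $\kappa=1+d/2$. For $G\in\mathcal G$, Jensen's inequality and the Lipschitz condition give
$$g_t-Pg_{t+1}\le\kappa/T. \tag{4}$$

**Lemma EC.1.** *Let $k\ge1$ and $\ell=\sqrt{k/T}$. Suppose $V_t(x)=g_t(x)$ and $t+k\le j\le\min\{t+2k,T\}$. Then $V_j(y)-g_j(y)\le C_1\ell^2$ for $|y-x|\le2\sqrt d\,\ell$, where $C_1$ depends only on $d$.*

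*Proof.* Gaussian convolution and pointwise maxima preserve convexity of $f+|\cdot|^2/2$, so $V_j+|\cdot|^2/2$ is convex. Let $\lambda$ be an affine minorant of $g_t+|\cdot-x|^2/2$ with $\lambda(x)=g_t(x)$. Put $v=(j-t)/T\in[\ell^2,2\ell^2]$ and
$$F(y)=V_j(y)+|y-x|^2/2+v-\lambda(y).$$
Then $F$ is convex, and $F\ge V_j-g_j\ge0$ because $g_j\ge g_t-v$. Since $V_t(X_t)$ is a supermartingale, $Q_vF(x)\le\kappa v$.

By convexity, $F(y)$ is at most the average of $F$ over the ball of radius $\ell$ about $y$. On that ball $p_v(x,\cdot)\ge c\ell^{-d}$. Hence $F(y)\le C\,Q_vF(x)\le C_1\ell^2$. ∎

*Construction.* Take $R=C\sqrt{\log T}\ge1$ such that $\mathbb P(|X_t|>R)\le1/T$ for all $t$. Let $k$ be the least positive integer for which $\ell=\sqrt{k/T}$ satisfies $(4R/\ell)^d\le mk$. Then
$$\ell^2\le\big((4R)^d/(mT)\big)^{2/(d+2)}+1/T.$$
It suffices to bound the loss by $C\ell^2$, so we may assume $\ell\le1$.

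At most $(4R/\ell)^d$ half-open grid cubes of side $\ell$ meet $\{|x|\le R\}$. Split them into $m$ groups of at most $k$ cubes, and label the cubes in each group by distinct residues modulo $k$. Let $D_i$ be the union of group $i$, with all remaining states added to $D_1$. The basis consists of the functions $\mathbb I_{D_i}\Phi^\circ$. It does not depend on $G$, and it equals $\Phi^\circ$ when $m=1$.

At date $j<T$, consider in each group $i$ the cube labeled $j$ modulo $k$, if there is one. Let $B$ be the concentric open ball of radius $\sqrt d\,\ell$. Stop on $B\cap D_i$ if $V_j-g_j\le C_1\ell^2$ throughout $B$, and continue everywhere else. This is a deterministic linear policy. Call its stopping time $\tau$.

*Loss.* The Doob decomposition gives
$$J^*-\mathbb E[g_\tau]=\mathbb E[V_\tau-g_\tau]+\mathbb E\sum_{t<\tau}(V_t-PV_{t+1})(X_t).$$
The first term is at most $C_1\ell^2$. By (4), each summand is at most $(\kappa/T)\,\mathbb I\{V_t(X_t)=g_t(X_t)\}$.

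Call $t<\tau$ *missed* if $V_t(X_t)=g_t(X_t)$ and $|X_t|\le R$. At a missed date, choose $j\in[t+k,t+2k)$ matching the label of the cube that contains $X_t$. If $j\ge T$, then $\tau\le j$. Otherwise Lemma EC.1 shows that the policy stops on that cube at date $j$, and $X_j$ lies in the cube with conditional probability at least $c$.

Group the missed dates into rounds of $2k$ consecutive dates, each beginning at the first missed date not yet covered. By the strong Markov property, each round is the last with conditional probability at least $c$. The expected number of missed dates is therefore at most $2k/c$. The loss is at most $C_1\ell^2+(\kappa/T)(2k/c+1)\le C\ell^2$. ∎

## EC.2. Proof of Theorem 2

Let $A$ be a large constant, chosen last. Put
$$n=\lceil(AKT\log T)^{1/(d+2)}\rceil,\qquad\ell=1/n,\qquad N=n^d.$$
Taking $A$ large makes $\ell$ small. The restriction on $K$, with $c$ small in terms of $A$, gives $\ell^2T\ge1$.

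Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals 1 on $[1/4,3/4]^d$. Divide $[0,1]^d$ into $N$ cubes of side $\ell$, indexed by $z\in\{0,\dots,n-1\}^d$. For independent uniform signs $\chi_z$, set
$$F(x)=\sum_z\chi_z\psi(nx-z),\qquad G(s,x)=\tfrac12-\beta|s-\tfrac12|+\alpha\ell^2F(x).$$
Fix $\alpha\in(0,1/4]$ with $\alpha\|\nabla^2\psi\|_\infty\le1$. Then $G\in\mathcal G$ for every $\beta\in(0,1/2]$.

*Step 1: the optimal reward.* Let $t_1=\lceil T/2\rceil$ and $t_2=t_1+\lceil\ell^2T\rceil$. Let $\tau=t_1$ if $F(X_{t_1})=1$, and $\tau=t_2$ otherwise. Averaging over both the signs and the path,
$$\mathbb E F(X_\tau)=\mathbb E\big[(1-F(X_{t_2}))\,\mathbb I\{F(X_{t_1})=1\}\big]\ge c_0$$
for a constant $c_0\in(0,1]$. Indeed, with probability bounded below, $X_{t_1}$ lies in the middle part of a cube and $X_{t_2}$ lies outside that cube. On this event the integrand has average $1/2$ over the signs.

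Since $|\tau/T-1/2|\le3\ell^2$, the choice $\beta=\alpha c_0/6$ gives
$$\mathbb E_\chi J^*\ge\tfrac12+\alpha c_0\ell^2/2.$$

*Step 2: linear policies.* Let $\Lambda=2\alpha/\beta$ and $I=\{t:|t/T-1/2|\le\Lambda\ell^2\}$, so that $1\le|I|\le C\ell^2T$. Outside $I$ the reward is at most $1/2-\alpha\ell^2$.

For weights $b$, let $\tau_b$ be the first date in $I$ at which $b_t\bullet\Phi(X_t)>0$, or the last date of $I$ if there is none. On every path, the linear policy earns at most $1/2+\alpha\ell^2F(X_{\tau_b})$.

A path visits a given cube at some date in $I$ with probability at most $C/N$. To see this, apply the Markov property at the first visit. With conditional probability at least $1/2$, the variable $Z(1/2+\Lambda\ell^2)$ is within $2\sqrt{d\Lambda}\,\ell$ of the cube, and this variable has density at most 1.

Draw $N$ independent paths, and let $N_z$ count those that visit cube $z$ during $I$. Then $\mathbb EN_z^2\le C$. For fixed signs, $\sup_b\mathbb EF(X_{\tau_b})$ is at most the expected supremum of the corresponding sample mean.

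Given the paths, Sauer's lemma leaves at most $(N+1)^{K|I|}$ vectors of stopping times. Each gives a sample mean $\sum_z\chi_zw_z$ with $0\le w_z\le N_z/N$. Massart's lemma and Jensen's inequality yield
$$\mathbb E_\chi\sup_b\mathbb EF(X_{\tau_b})\le C\sqrt{\frac{K|I|\log(N+1)}N}\le C\sqrt{\frac{KT\log T}{n^{d+2}}}\le\frac C{\sqrt A}.$$
The constants do not depend on $A$. Choose $A$ so that the right side is at most $c_0/4$. Then some sign vector has $L_T(\Phi,G)\ge\alpha c_0\ell^2/4$. ∎

## EC.3. Proof of Proposition 1

For a date $t$ and weights $b_t,\dots,b_{T-1}$, consider the path functional
$$Y=(g_t(X_t)-\eta-c_t)\,a_t(X_t),$$
where $c_t$ is the pathwise continuation reward of Algorithm 1. Then $|Y|\le2$, and $\mathbb EY=\mathbb E[a_t(h_t-\eta)]$ by the Markov property.

For deterministic rules, these functionals have at most $T(\Omega+1)^{KT}$ restrictions to the sample. The uniform deviation bound therefore applies to all dates and weights at once.

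The functional $Y$ is affine in each of $a_t,\dots,a_{T-1}$. By (2), its randomized version is an average of deterministic versions with independently shifted intercepts, so it obeys the same bound. Equation (2) also shows that $\sup_{b_t}\mathbb EY=\Gamma_t(h_t-\eta)$ in both versions. Hence (3) holds with $\zeta$ equal to $\zeta_0$ plus twice the uniform deviation. ∎

## EC.4. A loss bound for greedy policies

**Lemma EC.2.** *Let $0<2\varepsilon\le\eta\le1$, $\kappa>0$ and $M\ge1$. Let $k$ be an integer with $2M\le k\le\varepsilon\eta T/\kappa$. Suppose the following conditions hold.*

*(i) There are functions $\tilde g_t:\mathcal X\to[0,1]$ with $|g_t-\tilde g_t|\le\varepsilon$ and $r_t:=\tilde g_t-P\tilde g_{t+1}\le\kappa/T$.*

*(ii) There are sets $A_t$ with $(\kappa/T)\sum_{t<T}\mathbb P(X_t\notin A_t)\le\varepsilon$ such that*
$$P^{j-t}f(x)\le M\,\Gamma_j(f)+\varepsilon$$
*whenever $x\in A_t$, $t+k<j\le t+2k$, $j<T$ and $|f|\le2$.*

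*Then every $(\eta,\zeta)$-greedy policy with $T\zeta\le\varepsilon$ has loss at most $\eta+66\varepsilon/\eta$.*

*Proof. Step 1: separating rarely visited states.* Let $\tilde h_t$ be the advantage of the same policy under the rewards $\tilde g$. Then $|h_t-\tilde h_t|\le2\varepsilon$, and (1) gives
$$\tilde h_t=r_t+P[(1-a_{t+1})\tilde h_{t+1}],\qquad\tilde h_T=0.$$
This recursion is linear in $r$. Write $\tilde h=u+e$, where $e$ solves it with source $r_t^+\mathbb I_{A_t^c}$ and $u$ solves it with the remaining source. The source of $u$ is at most $\kappa/T$, and it is nonpositive off $A_t$. Also $e\ge0$, so
$$u_t-2\varepsilon\le h_t\le u_t+e_t+2\varepsilon. \tag{5}$$

By (ii), the total expected source of $e$ is at most $\varepsilon$. Consequently, for every stopping time $\tau$,
$$\sum_t\mathbb E[a_te_t]\le\varepsilon,\qquad\mathbb E[e_\tau]\le\varepsilon. \tag{6}$$
The first bound follows by taking expectations in the recursion and telescoping. The second holds because $e_t$ is at most the conditional expectation of its sources from date $t$ onward.

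*Step 2: the advantage cannot much exceed the fee.* Let $D=\sup_{t,x}u_t(x)\le1$. We claim that $D\le\eta+23\varepsilon$. Suppose instead that $\delta:=D-\eta>23\varepsilon$, and put $\lambda=\kappa k/T\le\varepsilon\eta$.

Off $A_t$ we have $u_t\le\sup u_{t+1}^+$. By backward induction, $D$ is therefore also the supremum over pairs with $x\in A_t$. Choose such a pair with $u_t(x)\ge D-\lambda$. Since $u_t\le(T-t)\kappa/T$ and $D-\lambda>2\lambda$, we have $t+2k<T$.

Fix $j$ with $t+k<j\le t+2k$. Write $\mathbb E_x$ for expectation given $X_t=x$, and put $S=\prod_{i=t+1}^j(1-a_i(X_i))$. Iterating the recursion gives $u_t(x)\le2\lambda+\mathbb E_x[Su_j]$. Thus
$$D-3\lambda\le\mathbb E_x[Su_j]\le D\,\mathbb E_x[S],$$
so $\mathbb E_x[1-S]\le3\lambda/D\le3\varepsilon$. By (5) and $h_j\ge-1$,
$$\mathbb E_x[h_j]\ge\mathbb E_x[Su_j]-2\varepsilon-\mathbb E_x[1-S]\ge D-8\varepsilon.$$
Apply (ii) to $f=h_j-\eta$ and sum over the $k$ values of $j$:
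$$\sum_{j=t+k+1}^{t+2k}\Gamma_j(h_j-\eta)\ge\frac kM(\delta-9\varepsilon)\ge2(\delta-9\varepsilon). \tag{7}$$

We now bound the same sum from above. Put $f_j=(u_j-\eta+2\varepsilon)^+$, so that $0\le f_j\le\delta+2\varepsilon$. Since $\eta-2\varepsilon\ge0$, the recursion for $u$ implies
$$f_{j-1}\le\kappa/T+P[(1-a_j)f_j].$$
Taking expectations and telescoping,
$$\sum_{j=t+k+1}^{t+2k}\mathbb E[a_jf_j]\le\lambda+\delta+2\varepsilon.$$
By (5), $h_j-\eta\le f_j+e_j$. Hence (3) and (6) bound the left side of (7) by $k\zeta+\lambda+\delta+3\varepsilon\le\delta+5\varepsilon$. This forces $\delta\le23\varepsilon$, a contradiction.

The claim and (5) give
$$h_t\le\eta+25\varepsilon+e_t. \tag{8}$$

*Step 3: harmful stops cost little.* By (3), $\mathbb E[a_t(h_t-\eta)]\ge-\zeta$. By (1), $\sum_{t<T}\mathbb E[a_th_t]=J(a)-\mathbb E[g_T]\le1$. Therefore
$$\sum_{t<T}\mathbb E[a_t]\le\frac{1+T\zeta}\eta\le\frac3{2\eta}.$$
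The negative part of $h_t$ satisfies $h_t^-\le(h_t-\eta)^+-(h_t-\eta)$. With (6) and (8), this gives
$$\sum_{t<T}\mathbb E[a_th_t^-]\le25\varepsilon\cdot\frac3{2\eta}+\varepsilon+T\zeta\le\frac{38\varepsilon}\eta+2\varepsilon.$$

*Step 4: comparison with the optimum.* Let $\tau$ be an optimal stopping time. By (1) and optional sampling,
$$J^*-J(a)=\mathbb E[(1-a_\tau)h_\tau]-\mathbb E\sum_{t<\tau}a_t(X_t)h_t(X_t).$$
The first term is at most $\eta+26\varepsilon$ by (6) and (8). Step 3 bounds the second. The total is at most $\eta+28\varepsilon+38\varepsilon/\eta\le\eta+66\varepsilon/\eta$. ∎

## EC.5. Proof of Theorem 3

Fix $\varepsilon\in(0,\eta/2]$. We verify the conditions of Lemma EC.2 with $\kappa$ and $M$ independent of $T$.

*Condition (i).* Choose $v_1\in(0,1]$ such that the supremum in Assumption 2 is at most $\varepsilon$ for $v\le v_1$. With $n=\lceil v_1T\rceil$, set
$$\tilde g_t(x)=\frac1n\sum_{i=0}^{n-1}\mathbb E\big[g_{(t+i)\wedge T}\mid X_t=x\big].$$
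Then $|\tilde g_t-g_t|\le\varepsilon$. The difference $\tilde g_t-P\tilde g_{t+1}$ telescopes and is at most $1/n$. So (i) holds with $\kappa=1/v_1$.

*Condition (ii).* Put $v_0=\varepsilon\eta/\kappa$ and $k=\lfloor v_0T\rfloor$, and let $\mu_s$ be the law of $Z(s)$. By Scheffé's lemma, $Q_v(x,\cdot)$ is continuous in $(v,x)$ in total variation. By dominated convergence, so is $\mu_s$ for $s>0$.

The laws $\mu_s$ with $\varepsilon/(2\kappa)\le s\le1$ are therefore tight. Choose a compact $A\subset\mathcal X$ whose complement has mass at most $\varepsilon/(2\kappa)$ under each of them. Then $A_t=A$ meets the first requirement of (ii).

Consider $(s,v,x)$ in the compact set $[v_0,1]\times[v_0,2v_0]\times A$. Since $\mu_s$ has a positive density, $Q_v(x,\cdot)$ has a density with respect to $\mu_s$. Approximate it in $L^1(\mu_s)$ by a nonnegative continuous function of compact support, and average that function over balls of a small radius. The result is a bounded function $q=\int\mathbb I_B\,\nu(dB)$, where $\nu$ is a finite positive measure on open balls, such that
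$$\|Q_v(x,\cdot)-q\,\mu_s\|_1<\varepsilon/2.$$

By continuity, the same $q$ works in a neighborhood of $(s,v,x)$. Take a finite subcover, and let $M\ge1$ bound the masses of the corresponding measures $\nu$.

For the dates in (ii), $s=j/T$ and $v=(j-t)/T$ lie in the ranges above. By Assumption 3, for $|f|\le2$,
$$Q_vf(x)\le\int\mathbb E[(f\,\mathbb I_B)(X_j)]\,\nu(dB)+\varepsilon\le M\,\Gamma_j(f)+\varepsilon.$$

For large $T$ we have $k\ge2M$ and $T\zeta_T\le\varepsilon$. The upper limit of the loss is thus at most $\eta+66\varepsilon/\eta$. Let $\varepsilon\downarrow0$. ∎

## EC.6. Proof of Theorem 4

By (4), condition (i) of Lemma EC.2 holds with $\tilde g=g$ and $\kappa=1+d/2$. Put $\varepsilon=A\eta^2$, where $A\ge\kappa$ is a constant chosen below. We may assume $\varepsilon\le\eta/2$, since otherwise the loss is at most $1<2A\eta$. Since $\eta^3T\ge1$,
$$k:=\lfloor A\eta^3T/\kappa\rfloor\ge A\eta^3T/(2\kappa).$$

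Write $s=\theta+t/T$, and let $A_t=\{|x|^2\le2sR\}$, where $e^R=(3^{d/2}\kappa/\varepsilon)^{3/2}$. Markov's inequality gives
$$\mathbb P(X_t\notin A_t)\le e^{-2R/3}\,\mathbb E e^{|X_t|^2/(3s)}=3^{d/2}e^{-2R/3}=\varepsilon/\kappa.$$

For $x\in A_t$ and $v=(j-t)/T\ge\eta^3/2$, let $q$ be the ratio of the $N(x,vI)$ density to the $N(0,(s+v)I)$ density. Its nonempty superlevel sets are balls. Completing the square shows that its maximum is
$$\bar q=\Big(\frac{s+v}v\Big)^{d/2}e^{|x|^2/(2s)}\le C\eta^{-3d/2-3}=C\eta^3T=:M,$$
where $C\ge1$ does not depend on $A$. Since $q=\int_0^{\bar q}\mathbb I\{q>y\}\,dy$,
$$P^{j-t}f(x)=\mathbb E[(fq)(X_j)]\le M\,\Gamma_j(f).$$
This proves (ii). Taking $A\ge4\kappa C$ gives $k\ge2M$, and Lemma EC.2 bounds the loss by $(1+66A)\eta$. ∎

## EC.7. Proof of Theorem 5

*Proof of part (a).* We multiply the reward by 3. Put $\Delta=1/T$ and $\rho(x)=\frac14-\frac12\cos x$. Then
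$$r:=g_t-Pg_{t+1}=\frac\Delta4-(1-e^{-\Delta/2})\cos x=\int_0^\Delta Q_v\rho\,dv.$$
Let $x_*\in(\pi/3,2)$ solve $\sin x=x/2$. Define a $2\pi$-periodic function $\bar U$ by
$$\bar U(x)=\frac{x^2-x_*^2}4+\cos x-\cos x_*\quad\text{for }|x|\le x_*,$$
and $\bar U=0$ on the rest of $[-\pi,\pi]$. It is nonnegative, has a Lipschitz derivative, and satisfies $\bar U''/2\le\rho$ almost everywhere. Hence $P\bar U-\bar U\le r$.

We show by backward induction that, up to null sets, $U_t=W_t-g_t$ is even, nonincreasing in $|x|$, zero outside $[-x_*,x_*]$, and between $0$ and $\bar U$. This holds at date $T$.

Assume it holds at $t+1$. Then $h_t=r-PU_{t+1}$ is even and strictly increasing on $[0,\pi]$, and $-\bar U\le h_t\le r$. Its negative set in $[-\pi,\pi]$ is thus an interval $I=(-x_t,x_t)$ with $0<x_t\le x_*$.

For $|x|\ge3$, $PU_{t+1}$ is exponentially small in $T$. So $h_t/\Delta=\rho+o(1)$ there, uniformly in $t$ and $x$. In particular, $h_t>0$ for $x_t<|x|\le5$.

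Let $\varphi$ and $\varsigma$ be the density and standard deviation of $X_t$, and put $\nu(E)=\Delta^{-1}\int_Eh_t\varphi$. The greedy continuation set minimizes $\nu$ over intervals and unions of two disjoint half-lines. We show that $I$ is the unique minimizer up to null sets.

Let $w=\int_{-\pi/3}^{\pi/3}(-\rho)\in(0,0.35)$. The integral of $\rho$ over a period is positive, so its integral over any bounded interval is at least $-w$. The second mean value theorem then gives $\int_y^{y'}\rho\varphi\ge-w\varphi(y)$ for $0\le y<y'\le\infty$. For fixed large $\theta$ and $T\to\infty$, we obtain the following facts and their mirror images.

1. $\nu(I)\le-w\varphi(\pi/3)+o(1)$, since $h_t\le r$.
2. Every interval in $[3,\infty)$ has $\nu\ge-w\varphi(3)-o(1)$.
3. $\nu([3,y))>0$ for $3<y\le\infty$, since $h_t>0$ on $[3,5]$ and $\int_3^5\rho>1>w$.
4. $\nu([y,\infty))\ge1/200$ for $3\le y\le2\varsigma$, since $\int_y^\infty\rho\varphi\ge\frac14\mathbb P(N(0,1)\ge2)-\varphi(0)$. For $y>2\varsigma$, we have $\nu([y,\infty))\ge-w\varphi(2\varsigma)-o(1)$.

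For large $\theta$ we also have $2\varphi(2\varsigma)<\varphi(\pi/3)$ and $w\varphi(0)<1/200$.

If a candidate set $E$ misses $(-3,3)$, facts 1, 2 and 4 give $\nu(E)>\nu(I)$. If $E$ meets $(-3,3)$, then $E\setminus(-3,3)$ is null or has positive $\nu$. For an interval this is fact 3. For two half-lines, $E$ contains $[3,\infty)$ or $(-\infty,-3]$, which outweighs the rest by facts 3 and 4. Finally, $I$ uniquely minimizes $\nu$ among subsets of $(-3,3)$.

Hence $U_t=-h_t\mathbb I_I$, and the induction closes.

The policy therefore stops at date 1 whenever $|X_1|>2$. Suppose $X_1$ is within $1/2$ of a nonzero multiple of $2\pi$. Waiting until date $T$ gains at least
$$-\tfrac14+(1-e^{-1/2})\cos\tfrac12-o(1)>0.09.$$
The probability of this event tends to $1/(2\pi)>0.15$ as $\theta\to\infty$. Undoing the factor 3, the loss exceeds $0.09\times0.15/3>1/250$.

*Proof of part (b).* We may assume that the basis functions are linearly independent modulo null sets. Choose an integer $n\ge1$ such that $\cos(nx_1)$ is outside their span, and put
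$$H(s,x)=\frac12+\frac{e^{-n^2(1-s)/2}\cos(nx_1)}{4n^2}.$$
Then $H(s,Z(s))$ is a martingale with values in $[1/4,3/4]$.

Let $\hat H$ be the projection of $H(0,\cdot)$ on the span under the law of $Z(0)$. The residual is nonzero and has mean zero. So for some $\beta\in(0,1/2]$, the reward $G=(1-\beta(1-s))H$, which belongs to $\mathcal G$, satisfies
$$\mathbb P\big(G(0,Z(0))>\hat H(Z(0))\big)>0. \tag{9}$$
Since $G\le H$ with equality at $s=1$, we have $V_t=H(t/T,\cdot)$. Moreover, $V_1-g_1$ is bounded below by a positive constant.

Suppose the loss $\mathbb E[V_1-W_1]$ of LSM tends to zero along a subsequence. Then its probability of stopping at date 1 tends to zero. Where it continues, $W_1=PW_2$, so $\mathbb E[(V_1-PW_2)^2]\to0$.

By polynomial growth, the Gram matrices converge. The date-1 regression coefficients therefore converge to those of $\hat H$. Fatou's lemma and (9) now bound the probability of stopping at date 1 away from zero, a contradiction.

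For $\Phi^\circ$ with the payoff added, take $n=1$ and
$$G=\tfrac18+\tfrac87\big(s-\tfrac18\big)^+\big(H-\tfrac18\big)\in\mathcal G.$$
For $T\ge8$, $g_1$ is constant, so it adds nothing to the span at date 1. The coefficient of $|x|^2$ in $\hat H$ is negative, because $\operatorname{Cov}(\cos Z_1(0),Z_1(0)^2)=-\theta^2e^{-\theta/2}$. Hence (9) holds, and the same argument applies. ∎
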